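\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newcommand\supp{\operatorname{supp}}
\newcommand\B{\mathcal{B}}
\newcommand\one{\mathbf{1}}
\def\t{{\mathrm{\scriptscriptstyle T}}}

\title{Projection Paths and the Price of Convex Penalties for Simultaneous Selection and Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex penalties guided by a predictor graph are known to select and estimate well under irrepresentable conditions. This paper asks whether a better convex penalty could remove such conditions. We take Gaussian errors and allow any convex penalty that depends on the design and its precision matrix, but not on the response. When every $2q$ columns of the design are linearly independent, the smallest error compatible with exact selection of all sufficiently strong $q$-sparse signals is $\sigma L_q/\sqrt n$, up to a factor of order $\sqrt{q\log p}$. Here $L_q$ is the greatest length of a path of successive projections onto sparse models. We construct precision matrices of bounded degree, arbitrarily close to the identity, for which $L_q$ is exponential in $q$, while subset selection keeps the usual rate. These bounds involve signals of unbounded size. For signals in the unit ball with nonzero entries at least $\tau$, we give a tree model with $q=O(\log n)$ on which the best convex error is $1/(\tau\sqrt n)$, up to an arbitrarily small power of $n$, for $\log n/\sqrt n\lesssim\tau\le1/2$. Finally, on well-conditioned graphs of degree $d$ with nonnegative partial correlations, an explicit weighted Lasso is optimal among convex penalties for unbounded signals, up to the factor $\sqrt{q\log p}$, provided $q\gtrsim d\log p$ and $n$ is large.
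\end{abstract}

\section{Introduction}

A sparse regression method is usually asked to find the relevant predictors and to estimate their coefficients. The Lasso (Tibshirani, 1996) does both with one convex program, but its selection is reliable only under an irrepresentable condition (Zhao and Yu, 2006; Zou, 2006; Wainwright, 2009). Nonconvex penalties such as the MCP need only eigenvalue conditions (Zhang, 2010; Loh and Wainwright, 2017).

Many proposals keep convexity and write the dependence among the predictors into the penalty. Examples are the Elastic Net (Zou and Hastie, 2005), the network penalty of Li and Li (2008) and weighted fusion (Daye and Jeng, 2009). The SLS-GLE of Yang, Xia and Yang (2019) adds to the Lasso a Laplacian built from an estimated precision matrix. Its authors give an error bound and a selection theorem, and report that the convex version often outperforms its MCP counterpart. Their selection theorem again assumes a form of irrepresentability.

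It remains unclear whether such assumptions are due to the particular penalties or to convexity itself. The necessary conditions of Jia and Yu (2010), Lee, Sun and Taylor (2015) and Vaiter, Peyr\'e and Fadili (2018) concern a given penalty, as does the bias bound of Bellec (2018). Zhang, Wainwright and Jordan (2017) prove lower bounds for separable penalties, and Kelner et al.\ (2021, 2022) for penalties of the form $\|Db\|_1$. These rely on ill-conditioned designs, as does the computational barrier of Gao and Aragam (2025). Celentano and Montanari (2022) treat a broad class of convex penalties, for estimation with independent Gaussian predictors. To our knowledge, none of this work rules out a convex penalty, tailored to the precision matrix, that selects and estimates well on every well-conditioned design.

Our aim is to determine what the best convex penalty can do. Errors are Gaussian throughout, and the penalty may not depend on the response unless we say so. We obtain the following results.

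\begin{itemize}
\item[(1)] For every design whose sets of $2q$ columns are linearly independent, one geometric quantity $L_q$ determines the best error compatible with exact selection of all strong $q$-sparse signals, up to a factor of order $\sqrt{q\log p}$.
\item[(2)] This quantity can be exponential in $q$ for a banded precision matrix arbitrarily close to the identity. Every convex penalty then loses an exponential factor against subset selection, in the worst case over signals of unbounded size. For a fixed design and a norm penalty, a tuning parameter chosen from the response does not remove the loss.
\item[(3)] For well-conditioned graphs with nonnegative partial correlations and $q\gtrsim d\log p$, the cost is governed by the largest row sum of the covariance matrix. For large $n$, a Lasso with weights $\Theta^{-1}\one$ attains it up to the same factor as in (1).
\item[(4)] For signals in the unit ball, on a nearly orthogonal tree model with $q=O(\log n)$, the product of the selection threshold and the estimation error is at best $n^{-1/2}$, up to an arbitrarily small power of $n$. Subset selection achieves $n^{-1}$ up to logarithms.
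\end{itemize}

Section 2 defines the problem and the penalty that attains (1). Section 3 compares it with other methods. Section 4 states the theorems, Section 5 works through examples, and Section 6 concludes. Proofs are in the Appendix.

\section{Method}

Let $y=X\beta+\epsilon$ with $X\in\mathbb R^{n\times p}$ and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$, $\sigma>0$. Fix $1\le q\le p/2$ and put
\[
C=\frac{X^\t X}{n},\qquad s=\frac{\sigma}{\sqrt n},\qquad \lambda=6s\sqrt{q\log p}.
\]
For a positive semidefinite $G$, write $\|b\|_G^2=b^\t Gb$. For $\tau>0$, let $\B_\tau$ be the set of vectors with at most $q$ nonzero entries, each of absolute value at least $\tau$. It contains $0$. Let $\B_\tau^1=\{\beta\in\B_\tau:\|\beta\|_2\le1\}$.

We study the minimizers of
\begin{equation}\label{crit}
\frac1{2n}\|y-Xb\|_2^2+f(b),
\end{equation}
where $f:\mathbb R^p\to(-\infty,\infty]$ is proper and convex. The penalty may depend on $X$, on the distribution of $X$, and on $\sigma,q,\tau$, but not on $y$. This covers SLS-GLE with any adjacency matrix computed from $X$ and any tuning parameters that do not use $y$.

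\begin{defn}
Let $E(\beta,\delta)$ be the event that \eqref{crit} has a minimizer $\hat\beta$ with $\supp\hat\beta=\supp\beta$ and $\|\hat\beta-\beta\|_C\le\delta$. For a fixed design, $f$ is \emph{$\delta$-accurate} on a set $\B$ if $P\{E(\beta,\delta)\}\ge3/4$ for each $\beta\in\B$. For a random design we require $P\{E(\beta,\delta)\}\ge1-1/(32q)$ for each $\beta\in\B$, the probability being over both $X$ and $\epsilon$.
\end{defn}

Let $V_S$ be the space of vectors supported in $S$, and let $\Pi^G_S$ be the $G$-orthogonal projection onto $V_S$. We write $\Pi_S$ for $\Pi_S^C$, so $\Pi_Sb$ holds the least squares coefficients of $Xb$ on $X_S$. A \emph{projection path} for $G$ is a finite sequence
\[
b_t=\Pi^G_{S_t}b_{t-1},\qquad |S_t|\le q,\qquad t=1,\dots,T.
\]
The sets $S_t$ are arbitrary and may be empty. The length of the path is $\sum_t\|b_{t-1}-b_t\|_G$. Let $\ell_G(b)$ be the supremum of the lengths of the paths with $b_0=b$, and set
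\[
L_q(G)=\sup\{\ell_G(b):\|b\|_0\le q,\ \|b\|_G=1\}.
\]
Projecting onto $V_\emptyset$ shows that $L_q(G)\ge1$. Also $L_q(G)<\infty$, because successive projections onto finitely many finite-dimensional subspaces have total length at most a constant times the initial norm (G\"unt\"urk and Thao, 2019).

\begin{center}\textbf{Projection Length Penalty}\end{center}
Step 1 (Geometry of the design). Form $\ell_C$ on the $q$-sparse vectors.

\noindent Step 2 (Estimation). Minimize \eqref{crit} with
\begin{equation}\label{plp}
f(b)=\lambda\min\Big\{\sum_{|U|=q}\ell_C(b^U):\ b=\sum_{|U|=q}b^U,\ b^U\in V_U\Big\}.
\end{equation}

For fixed sets $S_1,\dots,S_T$ the length is a seminorm in $b_0$, so $\ell_C$ is a seminorm. Starting a path with a given projection shows that
\begin{equation}\label{bell}
\ell_C(b)\ge\ell_C(\Pi_Sb)+\|b-\Pi_Sb\|_C\qquad(|S|\le q).
\end{equation}
Thus refitting on a sparse model lowers the penalty in proportion to the distance moved. Defining a norm by a supremum over products of matrices is an idea of Rota and Strang (1960). The penalty \eqref{plp} serves as a benchmark, and we do not claim that it can be computed efficiently.

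\section{Comparisons with other Methods}

Let $\phi$ be the smallest eigenvalue among the principal submatrices of $C$ of order $2q$, and assume $\phi>0$ in this section.

\subsection{Comparison with the $l_1$ Penalty}

Suppose that $C$ has unit diagonal and that the irrepresentable condition $\|\Pi_Se_i\|_1\le1-a$ holds with $a>0$ for all $|S|\le q$ and $i\notin S$. Then
\[
\|b\|_1-\|\Pi_Sb\|_1\ge a\|b_{S^c}\|_1\ge a\|b-\Pi_Sb\|_C ,
\]
and summing along a path gives $L_q(C)\le a^{-1}\sqrt{q/\phi}$. Uniform irrepresentability therefore certifies that projection paths are short. We will show that every accurate convex penalty provides such a certificate.

\subsection{Comparison with Nonconvex Penalties}

Subset selection is not affected by the length of the paths. A convex penalty can imitate it, at the price of a bias proportional to the signal. Part (a) below is standard. Part (b) uses the quadratic envelope construction (see Carlsson, 2019).

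\begin{prop}\label{prop:l0}
Let $\tau\ge12\lambda/\sqrt\phi$ and $\beta\in\B_\tau$. The following hold with probability at least $1-1/(32p)$.
\begin{itemize}
\item[(a)] The minimizer of $\|y-Xb\|_2^2/(2n)+\lambda^2\|b\|_0$ over $\|b\|_0\le q$ has the support of $\beta$ and satisfies $\|\hat\beta-\beta\|_C\le\lambda$.
\item[(b)] Let $\gamma=12\lambda/(\tau\sqrt\phi)$. Let $f$ be the largest convex function that is at most $\gamma\|b\|_C^2/2+\lambda^2\|b\|_0/\gamma$ on $\{\|b\|_0\le q\}$. Then \eqref{crit} has a unique minimizer. It has the support of $\beta$ and satisfies $\|\hat\beta-\beta\|_C\le\lambda+\gamma\|\beta\|_C$.
\end{itemize}
\end{prop}

\section{Theoretical Results}

We work under one of the following two assumptions.

\begin{assumption}\label{fixed}
The design is fixed and $\phi>0$.
\end{assumption}

\begin{assumption}\label{random}
The rows of $X$ are independent $\mathcal N_p(0,\Sigma)$ vectors, independent of $\epsilon$, with $\Sigma=\Theta^{-1}$. The sample size satisfies $\eta:=18\sqrt{q\log p/n}\le1/4$.
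\end{assumption}

Assumption~\ref{fixed} says only that $q$-sparse vectors are identifiable. Assumption~\ref{random} is the Gaussian graphical model with the usual sample size $n\gtrsim q\log p$. Matrix norms without a subscript are spectral norms. The letters $c$ and $K$ denote positive constants that may change between occurrences.

\begin{thm}\label{thm:char}
Suppose Assumption~\ref{fixed} holds.
\begin{itemize}
\item[(a)] If a convex penalty is $\delta$-accurate on $\B_\tau$ for some $\tau$, however large, then $\delta\ge sL_q(C)/4$.
\item[(b)] The penalty \eqref{plp} is $\delta$-accurate on $\B_\tau$ with $\delta=2\lambda L_q(C)$, for every $\tau>\delta/\sqrt\phi$. It succeeds, with a unique minimizer, with probability at least $1-1/(32p)$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:exp}
For each $\omega\in(0,1/2)$ there is an integer $m$ with the following property. For all $q\ge m$ and $p\ge2q$ there is a banded precision matrix $\Theta$, with graph degree at most $2m$ and eigenvalues in $[1-\omega,1+\omega]$, such that the following hold for every $\tau$.
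\begin{itemize}
\item[(a)] If a fixed design satisfies $\|C_{UU}-\Sigma_{UU}\|\le m^{-2}$ for all $|U|\le2q$, then $L_q(C)\ge2^{q/m-2}$. Hence every convex penalty that is $\delta$-accurate on $\B_\tau$ has $\delta\ge2^{q/m}\sigma/(16\sqrt n)$.
\item[(b)] Under Assumption~\ref{random}, every convex penalty that is $\delta$-accurate on $\B_\tau$ has, with an absolute constant $c$,
\[
\delta\ge c\,\sigma\min\Big\{\frac{2^{q/m}}{\sqrt n},\ \frac1{\sqrt{q\log p}}\Big\}.
\]
\end{itemize}
\end{thm}

A Gaussian design satisfies the hypothesis of (a) with high probability once $n\ge K_\omega q\log p$. By (b), an error below $c\sigma/\sqrt{q\log p}$ requires more than $4^{q/m}$ observations. By Proposition~\ref{prop:l0}(a), subset selection reaches that error for strong signals with $O(q^2\log^2p)$ observations.

For norm penalties, the lower bound in Theorem~\ref{thm:char} survives any rule for choosing the tuning parameter, up to a logarithm.

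\begin{prop}\label{prop:tune}
Suppose Assumption~\ref{fixed} holds, and let $N$ be a norm that does not depend on $y$. Suppose that for each $\beta\in\B_\tau$, with probability at least $3/4$, the event $E(\beta,\delta)$ occurs for the penalty $\hat\lambda N$ with some $\hat\lambda>0$. Then
\[
L_q(C)\le2D\log\big(e^2D\sqrt{q\kappa}\big),\qquad D=8+4\delta/s,\quad\kappa=\max_jC_{jj}/\phi .
\]
\end{prop}

Next we evaluate the cost when the partial correlations are nonnegative. Scale the predictors so that $\Theta=I-R$, where $R$ has zero diagonal, and put
\[
\chi=\|\Sigma\one\|_\infty,\qquad \chi_h=\Big\|\sum_{t=0}^hR^t\one\Big\|_\infty .
\]

\begin{thm}\label{thm:attr}
Suppose Assumption~\ref{random} holds, $R$ has nonnegative entries, its graph has degree at most $d$, and $\|R\|\le r<1$. The constants below depend only on $r$.
\begin{itemize}
\item[(a)] Let $h=\lfloor q/d\rfloor$. Then $c\chi_h\le L_q(\Sigma)\le K\sqrt q\,\chi$, and every convex penalty that is $\delta$-accurate on some $\B_\tau$ has
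\[
\delta\ge c\,\sigma\min\Big\{\frac{\chi_h}{\sqrt n},\ \frac1{\sqrt{q\log p}}\Big\}.
\]
If $q\ge Kd\log p$, then $\chi_h\ge\chi/2$.
\item[(b)] Let $w$, which may depend on $X$, satisfy $\Theta w\ge\one$ entrywise and $\|w\|_\infty\le M$. If $n\ge KM^2q^2\log p$, then for a suitable constant $K_1$ the weighted Lasso penalty
\[
f(b)=K_1s\sqrt{\log p}\,\sum_jw_j|b_j|
\]
is $\delta$-accurate on $\B_\tau$ with $\delta=KM\lambda$, for every $\tau\ge2\delta$.
\end{itemize}
\end{thm}

The choice $w=\Theta^{-1}\one$ gives $M=\chi$. For $q\ge Kd\log p$ and $n$ as in (b), the two bounds then differ by a factor of order $\sqrt{q\log p}$. An estimate $\hat\Theta$ may also be used. If the absolute row sums of $\hat\Theta-\Theta$ are at most $1/(4\chi)$, then $w=2\hat\Theta^{-1}\one$ has $\|w\|_\infty\le8\chi/3$ and $\Theta w=2\cdot\one+(\Theta-\hat\Theta)w\ge\one$.

The last theorem concerns bounded signals. It shows that the bias in Proposition~\ref{prop:l0}(b) is essentially unavoidable.

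\begin{thm}\label{thm:bdd}
Let $\sigma=1$ and $\omega\in(0,1/2)$. There is a constant $K$, depending only on $\omega$, with the following property. For all large $n$ and $p=n^2$ there are a sparsity $q\le K\log n$ and a precision matrix with eigenvalues in $[1-\omega,1+\omega]$, whose graph is a forest of degree at most $K$, such that under Assumption~\ref{random}:
\begin{itemize}
\item[(a)] for $n^{-1/2}\le\tau\le1/2$, every convex penalty that is $\delta$-accurate on $\B^1_\tau$ has $\delta\tau\ge n^{-1/2-\omega}$;
\item[(b)] for $Kn^{-1/2}\log n\le\tau\le1/2$, some convex penalty is $\delta$-accurate on $\B^1_\tau$ with $\delta\tau\le Kn^{-1/2}\log n$.
\end{itemize}
\end{thm}

Yang, Xia and Yang (2019) work with a threshold of the form $\tau=n^{-a}$, $0<a<1/2$. Take $\omega<a$. On the design of Theorem~\ref{thm:bdd}, no choice of adjacency matrix, and no other convex penalty, gives both exact selection and the rate $\sqrt{q\log p/n}$ throughout $\B^1_\tau$. This holds even when $\Theta$ is known.

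\section{Examples}

\begin{description}
\item Example 1. If $C=I$, a projection can only delete coordinates. Hence $\ell_C(b)=\|b\|_1$ on $q$-sparse vectors, $L_q=\sqrt q$, and \eqref{plp} is a Lasso penalty.

\item Example 2. Let $\Sigma_{ij}=\rho^{|i-j|}$ with $\rho\in(0,1)$ fixed. After rescaling, $r<1$ and $\chi$ are bounded in terms of $\rho$. Theorem~\ref{thm:attr}(b) gives the usual rate for $n\ge Kq^2\log p$. Simulations on such chains therefore cannot reveal the barrier.

\item Example 3. Let $R=\alpha A$, where $A$ is the adjacency matrix of the ball of radius $h$ in the $d$-regular tree, $d\ge3$. Since $\|A\|\le2\sqrt{d-1}$, the design is well conditioned for each fixed $0<\alpha<1/(2\sqrt{d-1})$. There is a transition at $\alpha=1/d$. Below it, the constant weights $w=\one/(1-d\alpha)$ satisfy $\Theta w\ge\one$, and the ordinary Lasso attains the usual rate for $n\ge Kq^2\log p$. Above it, counting walks from the center gives
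\[
\chi_h\ge(d\alpha)^h\ge(p/3)^{\zeta},\qquad\zeta=\frac{\log(d\alpha)}{\log(d-1)}>0 .
\]
Thus with $q=dh=O(\log p)$, a convex penalty needs $n\gtrsim p^{2\zeta}$ to be $\delta$-accurate on $\B_\tau$ with $\delta<c\sigma/\sqrt{q\log p}$.
\end{description}

\section{Conclusions and Discussion}

A convex penalty that selects correctly must decrease along projection paths, and its total decrease appears as bias. Knowledge of the predictor graph helps in attaining the resulting limit, as Theorem~\ref{thm:attr} shows, but it cannot overcome that limit. The limit can be exponentially large when the graph is sparse and the design is nearly orthogonal.

Our lower bounds are worst-case statements, and the signals used have coefficients of very different sizes. They do not apply to procedures such as the adaptive Lasso, whose penalty is built from the response, or to thresholding after a convex fit. Three questions remain open. Can the factor $\sqrt{q\log p}$ in Theorem~\ref{thm:char} be removed by a finer notion of length? Does Proposition~\ref{prop:tune} extend to several tuning parameters chosen from the response, as in practical use of SLS-GLE? Is there an efficiently computable optimal penalty when the partial correlations have mixed signs?

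\appendix
\section*{Appendix}

Write $\bar b=Xb/\sqrt n$ and $\xi=\epsilon/\sqrt n\sim\mathcal N(0,s^2I)$, and let $|\cdot|$ be the Euclidean norm, so that $|\bar b|=\|b\|_C$. Let $Q_U$ be the orthogonal projection onto the span of the columns of $X_U$. A vector $\hat\beta$ minimizes \eqref{crit} if and only if
\begin{equation}\label{kkt}
f(b)\ge f(\hat\beta)+\langle z,\overline{b-\hat\beta}\rangle\ \text{ for all }b,\qquad z=\xi+\overline{\beta-\hat\beta}.
\end{equation}

We use two standard events. By Gaussian concentration and a union bound over at most $p^{2q}$ sets, the event
\[
\mathcal F=\Big\{\max_{|U|\le2q}|Q_U\xi|<\lambda\Big\}
\]
has probability at least $1-1/(32p)$ for each $X$. Under Assumption~\ref{random}, the same probability bound holds for
\[
\mathcal E=\big\{|a^\t(C-\Sigma)b|\le\eta\|a\|_\Sigma\|b\|_\Sigma\text{ whenever }|\supp a\cup\supp b|\le2q\big\}.
\]
Indeed, the singular values of an $n\times2q$ standard Gaussian matrix lie within $\sqrt{2q}+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001), and we take $t^2=18q\log p$. On $\mathcal E$,
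\begin{equation}\label{leak}
\|\Pi_Sv\|_C\le2\eta\|v\|_\Sigma\quad\text{if }\Pi^\Sigma_Sv=0\text{ and }|S\cup\supp v|\le2q,
\end{equation}
because $a=\Pi_Sv$ satisfies $\|a\|_C^2=a^\t(C-\Sigma)v\le2\eta\|a\|_C\|v\|_\Sigma$.

Given $X$, $f$ and $\delta$, call a $q$-sparse vector $\beta$ \emph{good} if $P\{E(\beta,\delta)\mid X\}\ge3/4$. The first lemma is a noisy form of the cyclic monotonicity of subgradients (Rockafellar, 1966). Its last step is related to the large signal bias of Bellec (2018).

\begin{lem}\label{lem:path}
Let $b_0,\dots,b_T$ be good, with $b_T=0$. Put $S_t=\supp b_t$ and $v_t=b_{t-1}-b_t$. Then
\[
\sum_{t=1}^T\Big\{\frac s4\|v_t\|_C-\delta\|\Pi_{S_t}v_t\|_C\Big\}\le\delta\|b_0\|_C+9qs^2(T+1).
\]
\end{lem}

\begin{proof}
For $q$-sparse $b$ define
\[
\Phi(b)=\inf\big\{f(b')+\tfrac12\|b'-b\|_C^2:\ b'\in V_{\supp b}\big\}.
\]
By \eqref{kkt}, $\Phi$ is finite at good vectors. Let $\beta$ be good with support $S$, let $b$ be $q$-sparse, and put $v=b-\beta$ and $Q=Q_{S\cup\supp b}$. The three events
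\[
E(\beta,\delta),\qquad\langle\xi,\bar v\rangle\ge\tfrac s4|\bar v|,\qquad|Q\xi|^2\le18qs^2
\]
have probabilities at least $3/4$, $2/5$ and $8/9$. Their complements have total probability less than one, so some outcome lies in all three. Fix such an outcome and the minimizer $\hat\beta$ it provides. Put $e=\overline{\beta-\hat\beta}$, so that $z=\xi+e$, $Q_Se=e$ and $|e|\le\delta$.

For $b'\in V_{\supp b}$, inequality \eqref{kkt} and completing the square give
\begin{align*}
f(b')+\tfrac12\|b'-b\|_C^2
&\ge f(\hat\beta)+\langle z,\bar v+e\rangle-\tfrac12|Qz|^2\\
&=f(\hat\beta)+\tfrac12|e|^2+\langle\xi+e,\bar v\rangle-\tfrac12|Q\xi|^2 .
\end{align*}
Now $f(\hat\beta)+|e|^2/2\ge\Phi(\beta)$ and $\langle e,\bar v\rangle\ge-\delta\|\Pi_Sv\|_C$. Therefore
\[
\Phi(b)\ge\Phi(\beta)+\frac s4\|v\|_C-\delta\|\Pi_Sv\|_C-9qs^2 .
\]
Apply this to $(b,\beta)=(b_{t-1},b_t)$ for $t=1,\dots,T$, and to $(b,\beta)=(0,b_0)$. The values of $\Phi$ cancel in the sum.
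\end{proof}

\begin{lem}\label{lem:upper}
Suppose $\phi>0$, $\beta\in V_S$ and $|S|\le q$. Let $f$ be a seminorm with $f\le\Lambda\|\cdot\|_C$ on $V_S$. Suppose that
\[
f(b)-f(\Pi_Sb)>\langle\xi,\overline{b-\Pi_Sb}\rangle\quad\text{for all }b\notin V_S .
\]
Then \eqref{crit} has a unique minimizer. It lies in $V_S$ and satisfies $\|\hat\beta-\beta\|_C\le|Q_S\xi|+\Lambda$.
\end{lem}

\begin{proof}
Let $b\notin V_S$ and $v=b-\Pi_Sb$. The criterion at $b$ exceeds its value at $\Pi_Sb$ by
\[
\tfrac12|\bar v|^2-\langle\xi,\bar v\rangle+f(b)-f(\Pi_Sb)>0 .
\]
On $V_S$ the criterion is strongly convex, which gives existence and uniqueness. With $e=\overline{\beta-\hat\beta}$, inequality \eqref{kkt} at $b=\beta$ gives $|e|^2\le-\langle\xi,e\rangle+f(\beta-\hat\beta)\le(|Q_S\xi|+\Lambda)|e|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(a) Take a projection path for $C$ with a $q$-sparse start, and extend it by a step to $0$. Each step is $C$-orthogonal to the space on which it lands, so $\Pi_{\supp b_t}v_t=0$. For large $M$, all the vectors $Mb_t$ lie in $\B_\tau$ and are therefore good. Apply Lemma~\ref{lem:path} to them, divide by $M$ and let $M\to\infty$. This gives $(s/4)\sum_t\|v_t\|_C\le\delta\|b_0\|_C$.

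(b) Work on $\mathcal F$ and let $S=\supp\beta$. The penalty \eqref{plp} is a seminorm, and $f\le\lambda\ell_C\le\lambda L_q(C)\|\cdot\|_C$ on $V_S$. Let $b\notin V_S$, take an optimal decomposition $b=\sum_Ub^U$, and put $v^U=b^U-\Pi_Sb^U$. Each $v^U$ is $2q$-sparse, and at least one is nonzero. By \eqref{bell} and subadditivity,
\[
f(b)\ge\lambda\ell_C(\Pi_Sb)+\lambda\sum_U\|v^U\|_C>f(\Pi_Sb)+\sum_U\langle\xi,\overline{v^U}\rangle .
\]
Lemma~\ref{lem:upper} gives $\hat\beta\in V_S$ and $\|\hat\beta-\beta\|_C\le\lambda+\lambda L_q(C)\le\delta$. Then $\|\hat\beta-\beta\|_2\le\delta/\sqrt\phi<\tau$, so the support is exactly $S$.
\end{proof}

\noindent\textbf{Projection trees.} We build long paths with few active variables by a depth-first traversal. Fix $G$ and integers $d,h$ with $dh\le q$. A \emph{node} is a pair $(b,J)$, where $J$ is an ordered list of distinct indices and $b\in V_J$. Let $j$ be the last entry of $J$, and let $J_0$ be the list without it. The \emph{weight} of the node is $|b_j|$.

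The root has a list of length one and has depth $0$. At each node of depth less than $h$, we choose distinct indices $i_1,\dots,i_k\notin J$ with $0\le k\le d$. The children of the node are
\[
(\Pi^G_{J_l}b,\,J_l),\qquad J_l=(J_0,i_1,\dots,i_l),\qquad l=1,\dots,k .
\]
Nodes of depth $h$ have no children. Every list has length at most $q$. Let $W$ denote the total weight of all nodes.

\begin{lem}\label{lem:tree}
List the nodes depth first, placing each node before its children and taking the children in the order $k,\dots,1$. Append the pair $(0,\emptyset)$. The vectors in this sequence form a projection path. The list following $(b,J)$ is $J_k$, with $k=0$ if the node has no children. In particular, the step leaving a node has Euclidean norm at least its weight.
\end{lem}

\begin{proof}
We show by induction from the leaves that the subtree of $(b,J)$, followed by $(\Pi^G_{J_0}b,J_0)$, is such a path. This is clear when $k=0$. Otherwise the first step projects $b$ onto $V_{J_k}$ and reaches child $k$. By induction, the path through the subtree of child $l$ continues to
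\[
\Pi^G_{J_{l-1}}\Pi^G_{J_l}b=\Pi^G_{J_{l-1}}b
\]
with list $J_{l-1}$. This is child $l-1$ when $l>1$, and the required endpoint when $l=1$. At the root, $J_0$ is empty. Finally $j\notin J_k$, so the step leaving $(b,J)$ changes coordinate $j$ from $b_j$ to $0$.
\end{proof}

\begin{lem}\label{lem:rand}
Suppose Assumption~\ref{random} holds with $\Sigma\succeq I/2$, and let $f$ be $\delta$-accurate on a set $\B$ containing $0$. Take a projection tree for $\Sigma$, with root vector $b_0$, whose vectors all lie in $\B$ and whose weights are all at least $720qs$. Then
\[
\delta\ge\min\Big\{\frac{sW}{160\|b_0\|_\Sigma},\ \frac{\sigma}{360\sqrt{q\log p}}\Big\}.
\]
\end{lem}

\begin{proof}
The tree does not depend on $X$. By Markov's inequality, a given vector of $\B$ fails to be good with probability at most $1/(8q)$ over $X$. Say that a node is \emph{retained} if $\mathcal E$ holds and the following vectors are all good: $0$, the root vector, and the vectors of all children of its proper ancestors. There are at most $q+2$ of these. Hence each node is retained with probability at least
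\[
1-\frac{q+2}{8q}-\frac1{32p}\ge\frac12 .
\]
Fix an $X$ for which the retained nodes have total weight $W'\ge W/2$. They form a projection tree, since each keeps either all of its children or none.

Lemma~\ref{lem:tree} now gives a projection path for $\Sigma$ that consists of good vectors. It has $T\le W'/(720qs)$ steps, and $\sum_t\|v_t\|_\Sigma\ge W'/2$. Suppose that $\delta\le s/(20\eta)$, which is the second term in the minimum. On $\mathcal E$ we have $\|v_t\|_C\ge\frac45\|v_t\|_\Sigma$. By \eqref{leak}, each summand in Lemma~\ref{lem:path} is at least
\[
(s/5-2\delta\eta)\|v_t\|_\Sigma\ge s\|v_t\|_\Sigma/10 .
\]
Consequently
\[
\frac{sW'}{20}\le2\delta\|b_0\|_\Sigma+18qs^2T\le2\delta\|b_0\|_\Sigma+\frac{sW'}{40},
\]
which gives the first term in the minimum.
\end{proof}

When $\B=\B_\tau$, the lemma applies to any tree with positive weights. Indeed, multiplying the root by a large constant meets both hypotheses on the tree and leaves $W/\|b_0\|_\Sigma$ unchanged.

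\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $m$ be a large power of two, and put $\rho=4/\sqrt m$ and $h=\lfloor q/m\rfloor$. Let $H$ be the normalized Sylvester--Hadamard matrix of order $m$. It is symmetric and orthogonal, with entries $\pm m^{-1/2}$.

Arrange $m(h+1)\le2q$ predictors in layers $Z_0,\dots,Z_h\in\mathbb R^m$ with
\[
Z_{t+1}=\rho HZ_t+\sqrt{1-\rho^2}\,E_{t+1},
\]
where $Z_0,E_1,\dots,E_h$ are independent standard normal vectors. The other predictors are independent standard normal variables. The precision matrix is block tridiagonal with scalar diagonal blocks, so its degree is at most $2m$. Since $\operatorname{Cov}(Z_t,Z_u)=(\rho H)^{|t-u|}$, we have
\[
\Sigma=I+\rho A+O(\rho^2)
\]
in spectral norm. Here $A$ has the block $H$ between consecutive layers and is zero elsewhere, and $\|A\|\le2$. All $O(\cdot)$ constants in this proof are absolute. The eigenvalue claim follows for large $m$.

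Let $G$ be either $\Sigma$ or a Gram matrix as in (a), and note that $m^{-2}\le\rho^3$. For large $m$, the principal submatrices of $G$ of order $2q$ have eigenvalues in $[1/2,2]$. Take $j$ in layer $t$, $i$ in layer $t+1$, and a set $U$ containing neither, with $|U|<q$. Then
\[
G_{jU}G_{UU}^{-1}G_{Ui}=\rho^2A_{jU}A_{Ui}+O(\rho^3)=O(\rho^3),
\]
because no layer is adjacent to both $t$ and $t+1$. Also $|G_{ji}|=\rho/\sqrt m+O(\rho^3)=\rho^2/4+O(\rho^3)$. Hence, for large $m$,
\begin{equation}\label{split}
\big|(\Pi^G_{U\cup\{i\}}e_j)_i\big|
=\frac{|G_{ji}-G_{jU}G_{UU}^{-1}G_{Ui}|}{G_{ii}-G_{iU}G_{UU}^{-1}G_{Ui}}
\ge\frac{\rho^2}8=\frac2m .
\end{equation}

Build a projection tree with $d=m$, whose root is a coordinate vector in layer $0$. At a node of depth $t<h$, choose all of layer $t+1$ as the new indices. This is allowed, because the list of that node lies in layers $0,\dots,t$. Its last entry $j$ lies in layer $t$.

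Since $b-b_je_j\in V_{J_0}$, child $l$ has weight $|b_j|\,|(\Pi^G_{J_l}e_j)_{i_l}|$. By \eqref{split} with $U=J_{l-1}$, this is at least $2|b_j|/m$. The total weight therefore at least doubles in each generation, and $W\ge2^h$.

For $G=C$, Lemma~\ref{lem:tree} gives a path of length at least $W/\sqrt2$ from a vector of norm at most $\sqrt2$. Thus $L_q(C)\ge2^{h-1}\ge2^{q/m-2}$, and Theorem~\ref{thm:char}(a) completes (a). For $G=\Sigma$, Lemma~\ref{lem:rand} gives (b).
\end{proof}

\begin{lem}\label{lem:attr}
Let $\Theta=I-R$ be as in Theorem~\ref{thm:attr}.
\begin{itemize}
\item[(i)] If $\Theta w\ge\one$, then $w\ge0$. For $i\notin S$, the vector $\Pi^\Sigma_Se_i$ is nonnegative and $w^\t\Pi^\Sigma_Se_i\le w_i-1$.
\item[(ii)] For each index $o$ and each $h$ with $dh\le q$, there is a projection tree for $\Sigma$ with root $e_o$ and $W\ge\sum_{t=0}^h(R^t\one)_o$. If the nonzero entries of $R$ are at least $\alpha\in(0,1]$, then $b_i\ge\alpha^h$ for every node $(b,J)$ and every $i\in J$.
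\end{itemize}
\end{lem}

\begin{proof}
(i) These are standard properties of M-matrices. First, $\Sigma=\sum_{t\ge0}R^t$ is nonnegative, so $w\ge0$. Let $F=S^c$. The conditional covariance of the predictors in $F$, given those in $S$, is $\Gamma=\sum_{t\ge0}R_{FF}^t$. It is nonnegative and has diagonal at least one. The coefficients of $\Pi^\Sigma_Se_i$ form row $i$ of $\Gamma R_{FS}$, so they are nonnegative. Finally,
\[
w^\t(e_i-\Pi^\Sigma_Se_i)=(\Theta w)^\t\Sigma(e_i-\Pi^\Sigma_Se_i)=\sum_{l\in F}(\Theta w)_l\Gamma_{li}\ge1 .
\]

(ii) At a node of depth less than $h$ with last entry $j$, choose all the neighbors of $j$ that are not already in the list. By Lemma~\ref{lem:tree}, the next list contains every neighbor of $j$ and omits $j$. By the Markov property, the step leaving the node is
\begin{equation}\label{push}
b\longmapsto b-b_je_j+b_j\sum_iR_{ji}e_i .
\end{equation}
At depth $h$, the step replaces $b_je_j$ by $b_j\Pi^\Sigma_{J_0}e_j$. By (i), all the vectors are nonnegative, and a coefficient never decreases while its index stays in the list.

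Give the root entry the label $0$, and give the label $t+1$ to the entries appended at a node of depth $t$. At a node of depth $t$, the last entry has label $t$ and the others have labels at most $t$. By \eqref{push}, an entry with label $t$ has coefficient at least $\alpha^t$. This proves the second claim.

Put $u_k=\sum_{a=0}^kR^a\one$, which is entrywise nondecreasing in $k$. With $t(i)$ the label of $i$, consider
\[
\Psi=\sum_{i\in J}b_i\,(u_{h-t(i)})_i .
\]
At depth $t<h$, step \eqref{push} removes $b_j(u_{h-t})_j$ from $\Psi$. It adds at least
\[
b_j(Ru_{h-t-1})_j=b_j\{(u_{h-t})_j-1\}.
\]
At depth $h$, the step removes $b_j$ and adds a nonnegative amount. So each step lowers $\Psi$ by at most the weight of the node that it leaves. Since $\Psi$ goes from $(u_h)_o$ to $0$, we have $W\ge(u_h)_o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attr}]
The eigenvalues of $\Sigma$ lie in $[1/2,1/(1-r)]$. Write $N_w(b)=\sum_jw_j|b_j|$.

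(a) Choose the root in Lemma~\ref{lem:attr}(ii) so that $W\ge\chi_h$. Lemma~\ref{lem:tree} gives $L_q(\Sigma)\ge c\chi_h$, and Lemma~\ref{lem:rand} gives the bound on $\delta$. For $w=\Sigma\one$, Lemma~\ref{lem:attr}(i) and the triangle inequality give
\[
N_w(b)-N_w(\Pi^\Sigma_Sb)\ge\|b_{S^c}\|_1\ge\sqrt{1-r}\,\|b-\Pi^\Sigma_Sb\|_\Sigma .
\]
Sum this along a path and use $N_w(b_0)\le\chi\sqrt{2q}\,\|b_0\|_\Sigma$ to obtain the upper bound on $L_q(\Sigma)$. Lastly, $\chi\ge1$ and $\chi-\chi_h\le\sqrt p\,r^{h+1}/(1-r)$. The right side is at most $1/2$ when $q\ge Kd\log p$.

(b) Work on $\mathcal E$, where $\phi\ge3/8$. Let $S=\supp\beta$ and $i\notin S$. Applying \eqref{leak} to $e_i-\Pi^\Sigma_Se_i$ gives $\|\Pi_Se_i-\Pi^\Sigma_Se_i\|_2\le K\eta$. Hence
\[
N_w(\Pi_Se_i)\le w_i-1+KM\sqrt q\,\eta\le w_i-\tfrac12
\]
by the condition on $n$. It follows that $N_w(b)-N_w(\Pi_Sb)\ge\|b_{S^c}\|_1/2$ for all $b$.

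Take $K_1$ large. Given $X$, with probability at least $1-1/(32p)$, we have $|Q_S\xi|\le\lambda$ and
\[
|\langle\xi,\overline{e_i-\Pi_Se_i}\rangle|<\tfrac12K_1s\sqrt{\log p}\quad\text{for all }i\notin S .
\]
Since $b-\Pi_Sb=\sum_{i\notin S}b_i(e_i-\Pi_Se_i)$, Lemma~\ref{lem:upper} applies with $\Lambda=KM\lambda$. As $M\ge1$, the error is at most $\delta=KM\lambda$. The support is exact because $\delta/\sqrt\phi<2\delta\le\tau$. The total failure probability is at most $1/(16p)\le1/(32q)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:l0}]
Work on $\mathcal F$. Let $S=\supp\beta$, let $\beta^o$ be the least squares estimator on $S$, and put $\xi'=\xi-Q_S\xi$. Then $\|\beta^o-\beta\|_C\le\lambda$, so $|\beta^o_j|\ge\tau/2$ for $j\in S$.

Let $0<\gamma\le1$, and let $a\in V_S$ satisfy $|a_j|\ge3\lambda/(\gamma\sqrt\phi)$ for all $j\in S$. We claim that for $q$-sparse $b$, with $x=\|b-a\|_C$,
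\begin{equation}\label{gap}
\frac\gamma2x^2-\langle\xi',\bar b\rangle+\frac{\lambda^2}{\gamma}\big(\|b\|_0-|S|\big)\ge\frac{\gamma}{18}x^2 .
\end{equation}
The inner product equals $\langle\xi,\overline{b-\Pi_Sb}\rangle$. It is therefore at most $\lambda x$, and it vanishes if $\supp b=S$, which settles that case. If $\supp b$ strictly contains $S$, the left side of \eqref{gap} is at least $\gamma x^2/2-\lambda x+\lambda^2/\gamma\ge\gamma x^2/4$. If $\supp b$ misses $k\ge1$ elements of $S$, then $x\ge3\sqrt k\,\lambda/\gamma$, and the left side is at least $\gamma x^2(1/2-1/3-1/9)$. This proves the claim.

For (a), take $\gamma=1$ and $a=\beta^o$. The left side of \eqref{gap} is then the excess of the criterion at $b$ over its value at $\beta^o$.

For (b), take $a=\beta^o/(1+\gamma)$, so that $|a_j|\ge\tau/4=3\lambda/(\gamma\sqrt\phi)$ on $S$. The scaled residual at $a$ is $z=\gamma\bar a+\xi'$. Put $g(b)=\gamma\|b\|_C^2/2+\lambda^2\|b\|_0/\gamma$. By \eqref{gap},
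\[
g(b)\ge g(a)+\langle z,\overline{b-a}\rangle+\frac{\gamma\phi}{18}\|b-a\|_2^2\qquad(\|b\|_0\le q).
\]
The right side is convex on $\mathbb R^p$, so it lies below $f$, and it equals $f$ at $a$. Hence $a$ is the unique minimizer of \eqref{crit}. Finally, $a-\beta=(\beta^o-\beta-\gamma\beta)/(1+\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bdd}]
Put $\alpha=\omega/(4\sqrt d)$, and take $d\ge3$ so large that
\[
d\alpha=\omega^2/(16\alpha)\ge\alpha^{-(1-\omega)} .
\]
Let $h_0$ be the largest integer with $\alpha^{-h_0}\le\sqrt n$, and put $q=dh_0$. Use the tree of Example 3 with radius $h_0$. It has at most $2d^{h_0}\le n$ vertices, and we add isolated vertices to reach $p=n^2$. Then $\|R\|\le\omega/2$ and $q=O(\log n)$, and $\eta\le1/4$ for large $n$.

(a) Put $\tau'=\max\{\tau,720qs\}$. For large $n$ we have $\tau'\le\min\{1/2,720q\tau\}$. Let $h$ be the largest integer with $\alpha^h\ge2\tau'$. Then $0\le h\le h_0$.

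Take the projection tree of Lemma~\ref{lem:attr}(ii) rooted at the center, and multiply its vectors by $1/2$. Every weight and every nonzero coefficient is at least $\tau'$. Projections do not increase $\|\cdot\|_\Sigma$, and the eigenvalues of $\Sigma$ lie in $[1/2,2]$. So every vector of the tree belongs to $\B^1_\tau$. There are $d^h$ walks of length $h$ from the center, and therefore
\[
W\ge\tfrac12(d\alpha)^h\ge\tfrac12\Big(\frac{\alpha}{2\tau'}\Big)^{1-\omega}\ge\frac{c\,n^{-\omega/2}}{q\tau}.
\]
Lemma~\ref{lem:rand} gives
\[
\delta\ge\frac c{\log n}\min\big\{n^{-1/2-\omega/2}/\tau,\ 1\big\}.
\]
Since $\tau\ge n^{-1/2}$, this is at least $n^{-1/2-\omega}/\tau$ for large $n$.

(b) On $\mathcal E$ we have $\phi\ge3/8$, and $\|\beta\|_C\le2$ for $\beta\in\B_\tau^1$. Also $\lambda=O(n^{-1/2}\log n)$. Proposition~\ref{prop:l0}(b) gives exact selection with error $O(\lambda/\tau)$, outside an event of probability at most $1/(16p)\le1/(32q)$.
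\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tune}]
In this proof $\|\cdot\|$ means $\|\cdot\|_C$. Let $b=a+v$, where $a=\Pi_Sb\ne0$ and $|S|\le q$. We first show that
\begin{equation}\label{mult}
N(b)\ge N(a)\Big(1+\frac{\|v\|}{D\|a\|}\Big).
\end{equation}
For large $M$, the signal $Ma$ lies in $\B_\tau$. As in Lemma~\ref{lem:path}, there is a successful outcome with $\langle\xi,\bar v\rangle\ge s\|v\|/4$ and $\langle\xi,\bar a\rangle\le2s\|a\|$. By \eqref{kkt}, the linear functional $\psi(x)=\langle z,\bar x\rangle/\hat\lambda$ satisfies $\psi\le N$, with equality at $\hat\beta$. The vector $\bar v$ is orthogonal to the fitting error, so
\[
\hat\lambda\psi(v)\ge s\|v\|/4,\qquad\hat\lambda\psi(a)\le(2s+\delta)\|a\| .
\]
Thus $N(b)\ge\psi(a)\{1+\|v\|/(D\|a\|)\}$. As $M\to\infty$ we have $\hat\beta/M\to a$, and hence $\psi(a)\to N(a)$. This proves \eqref{mult}.

Scale $N$ so that $\max_iN(e_i)/\|e_i\|=D$. Apply \eqref{mult} with $S=\{i\}$ for a maximizing $i$. This gives $N(b)\ge D\|a\|+\|v\|\ge\|b\|$ when $a\neq0$, and by continuity $N(b)\ge\|b\|$ for all $b$. The triangle inequality gives $N(b)\le D\sqrt{q\kappa}\,\|b\|$ for $q$-sparse $b$.

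For $q$-sparse $b$, define $F(b)=\|b\|\log\{eN(b)/\|b\|\}$, with $F(0)=0$. The function $x\log(ey/x)$ increases in $x$ on $(0,y]$. So for $a\neq0$, inequality \eqref{mult} yields
\[
F(b)-F(a)\ge\|a\|\log\{1+\|v\|/(D\|a\|)\}.
\]
If $\|v\|\le\|a\|$, the right side is at least $\|v\|/(2D)$. Otherwise, and also when $a=0$, we have $F(b)\ge F(a)$ and $\|b\|-\|a\|\ge(\sqrt2-1)\|v\|\ge\|v\|/(2D)$.

Every step of a projection path therefore lowers the nonnegative function $F+\|\cdot\|$ by at least its length divided by $2D$. At a $q$-sparse start with $\|b_0\|=1$, this function is at most $\log(e^2D\sqrt{q\kappa})$.
\end{proof}

\section*{References}
{\small
\begin{description}\setlength\itemsep{0pt}
\item Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
\item Carlsson, M. (2019). On convex envelopes and regularization of non-convex functionals without moving global minima. \emph{J. Optim. Theory Appl.} 183.
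\item Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I.
\item Daye, Z. J. and Jeng, X. J. (2009). Shrinkage and model selection with correlated variables via weighted fusion. \emph{Comput. Statist. Data Anal.} 53.
\item Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.
\item G\"unt\"urk, C. S. and Thao, N. T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516.
\item Jia, J. and Yu, B. (2010). On model selection consistency of the Elastic Net when $p\gg n$. \emph{Statist. Sinica} 20.
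\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2022). Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824.
\item Lee, J. D., Sun, Y. and Taylor, J. E. (2015). On model selection consistency of regularized M-estimators. \emph{Electron. J. Statist.} 9.
\item Li, C. and Li, H. (2008). Network-constrained regularization and variable selection for analysis of genomic data. \emph{Bioinformatics} 24.
\item Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45.
\item Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. \emph{Pacific J. Math.} 17.
\item Rota, G.-C. and Strang, G. (1960). A note on the joint spectral radius. \emph{Indag. Math.} 22.
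\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B} 58.
\item Vaiter, S., Peyr\'e, G. and Fadili, J. (2018). Model consistency of partly smooth regularizers. \emph{IEEE Trans. Inform. Theory} 64.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55.
\item Yang, Y., Xia, S. and Yang, H. (2019). Sparse Laplacian shrinkage with the graphical lasso estimator for regression problems. arXiv:1904.04664.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38.
\item Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Statist.} 11.
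\item Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} 7.
\item Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101.
\item Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. \emph{J. Roy. Statist. Soc. B} 67.
\end{description}}

\end{document}
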